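# Limits of Semidefinite Programming for $L_2$-Gain Analysis of 2D PDEs using Linear PI Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_2$-gain of a linear Partial Differential Equation (PDE) in two spatial variables can be bounded by solving a Linear Partial Integral Inequality (LPI). The LPI becomes a semidefinite program (SDP) once the operators in it are required to be weighted sums of squares. In this paper, we show how much this last step can lose. We prove that a certificate of degree $d$ cannot distinguish the Fourier frequencies allowed by the boundary conditions from arbitrary real frequencies above $2\pi(5d+1)$. Using this result, we exhibit an exponentially stable, degenerate diffusion equation with constant coefficients and antiperiodic boundary conditions for which the LPI gives the exact gain $1/24$, whereas the SDP is infeasible for every gain bound, every degree, and every choice of smooth basis functions and weights. After adding a fixed positive reaction rate below the stability limit and an isotropic diffusion $\nu$, the least feasible degree is $\Theta(\nu^{-1/2})$ as $\nu\to0$, provided the weights $x(1-x)$ and $y(1-y)$ are allowed. Finally, we determine exactly which real polynomials in the two antiperiodic integration operators admit a polynomial certificate.

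## I. INTRODUCTION

Many transport processes, such as heat conduction in a magnetized plasma, diffuse much faster in one direction than in others. A simple model on $\Omega=[0,1]^2$, with disturbance $w$ and regulated output $z$, is

$$
\dot u=(\partial_x+2\partial_y)^2u+\nu\Delta u+\lambda u+w(t),\qquad z(t)=\int_\Omega u\,dx\,dy,\tag{1}
$$

which we equip with the antiperiodic Boundary Conditions (BCs)

$$
\partial_x^ju(1,y)=-\partial_x^ju(0,y),\qquad \partial_y^ju(x,1)=-\partial_y^ju(x,0),\qquad j=0,1.\tag{2}
$$

The eigenfunctions are $e^{i\pi(jx+ky)}$ with $j,k$ odd. Since $j+2k$ is never zero, the system is exponentially stable for all $\nu\ge0$ and $\lambda<\pi^2$. Its $L_2$-gain is the least $\gamma$ such that $\|z\|_{L_2}\le\gamma\|w\|_{L_2}$ for all mild solutions starting at rest.

Jagt and Peet [1] bound such gains in two steps. First, using the representation of [2], the PDE is rewritten in terms of Partial Integral (PI) operators $\mathcal T,\mathcal A,\mathcal B,\mathcal C$, and one seeks a storage operator $\mathcal P>0$ satisfying the LPI

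$$
\mathcal Q(\gamma,\mathcal P):=\begin{bmatrix}-\gamma&0&\mathcal C\\0&-\gamma&\mathcal B^*\mathcal P\mathcal T\\ \mathcal C^*&\mathcal T^*\mathcal P\mathcal B&\mathcal A^*\mathcal P\mathcal T+\mathcal T^*\mathcal P\mathcal A\end{bmatrix}\le0.\tag{3}
$$

Second, positivity is enforced by writing each operator as a weighted sum of squares of PI operators with polynomial kernels of degree $d$. The framework has since been extended to more spatial variables [3] and to non-coercive storage functions, see e.g. [4]. The experiments in [1] show little conservatism, and one might expect any loss in the second step to vanish as $d$ grows.

Limitations are known for *pointwise* relaxations of integral inequalities, which can fail to be sharp for non-convex problems [5]. However, such results do not cover PI certificates, which are nonlocal and can use the BCs at every point of the domain. We are not aware of an earlier published degree lower bound for these certificates, or of an example separating the LPI from every smooth parameterization.

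In this paper, we prove the following.

1. For $\nu=0$ and $0\le\lambda<\pi^2$, the LPI for (1)–(2) is exact with $\mathcal P=I$, but the SDP certifies no finite gain. Replacing the monomials and weights by arbitrary $C^\infty$ functions does not help.
2. For fixed $0<\lambda<\pi^2$ and $\nu\to0$, degree of order $\nu^{-1/2}$ is necessary to certify any finite gain. With the weights $x(1-x)$ and $y(1-y)$, this order also suffices to reach any fixed accuracy.
3. A real polynomial in the two antiperiodic integration operators has a polynomial certificate if and only if it is nonnegative on a *neighborhood* of their joint spectrum.

Our lower bound follows the strategy of Grigoriev's knapsack bound [6], see also [7]: a formula valid for integer parameters is continued polynomially to non-integer ones. Here the parameters are frequencies, and the main task is to show that the continuation preserves positivity. We do so by giving a wave a phase jump at a random location.

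In Section III, we derive the resulting necessary condition for certificates. In Section IV, we show that a condition of this type is also sufficient for Fourier multipliers. In Section V, we construct certificates of degree $O(\nu^{-1/2})$. The consequences for $L_2$-gain analysis are formulated in Section VI, and Section VII gives examples, including one with Dirichlet and Neumann BCs.

## II. PRELIMINARIES

### A. Notation

Unlabeled norms and inner products are those of $L_2[\Omega]$, and $\mathrm M[g]$ denotes multiplication by $g$. For nonzero frequencies $\xi,\eta$ we always write

$$\alpha=1/\xi,\qquad\beta=1/\eta,\qquad\varrho=|\alpha|+|\beta|.$$

On $L_2[0,1]$, define

$$(\mathcal Wv)(x)=\int_0^xv,\qquad\mathcal Ev=\int_0^1v,\qquad\mathcal J=\mathcal W-\tfrac12\mathcal E,\qquad\mathcal V=i\mathcal J.$$

Then $\mathcal Jv$ is the antiderivative of $v$ whose values at $0$ and $1$ sum to zero. The functions $e_j(x)=e^{i\pi jx}$, $j$ odd, form an orthonormal basis, and $\mathcal Ve_j=e_j/(\pi j)$. A subscript $x$ or $y$ indicates the variable on which an operator acts.

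### B. Cones of Positive PI Operators

A 1D PI operator has the form

$$(\mathcal Zv)(x)=Z_0(x)v(x)+\int_0^xZ_1(x,\theta)v(\theta)\,d\theta+\int_x^1Z_2(x,\theta)v(\theta)\,d\theta.$$

A 2D PI operator is a sum of nine terms, obtained by choosing one of these three operations in each variable. An operator from $\mathbb R^k\times L_2^n$ to $L_2$ may also contain a term $Z(x,y)w$ with $w\in\mathbb R^k$.

We say that a PI operator has *degree at most $d$* if its parameters are polynomials of degree at most $d$ in each variable. We call it *smooth* if its parameters are $C^\infty$ up to the boundary. A composition of a bounded number of operators of degree $O(d)$ has degree $O(d)$.

**Definition 1.** Let $\Sigma_d$ be the set of finite sums

$$\sum_i\mathcal Z_i^*\,\mathrm M[g_i]\,\mathcal Z_i,\tag{4}$$

where each $\mathcal Z_i$ is a PI operator of degree at most $d$ with values in $L_2[\Omega]$, and each weight $g_i$ is a polynomial of degree at most $d$ in each variable that is nonnegative on $\Omega$. Let $\Sigma_d^\circ$ be the subset using only the weights $1$, $x(1-x)$ and $y(1-y)$. Let $\Sigma_{\rm sm}$ be the set of sums (4) with smooth $\mathcal Z_i$ and smooth $g_i\ge0$.

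We allow the $\mathcal Z_i$ to be complex. This makes no difference for a real operator, since each $\mathcal Z_i$ can be replaced by its real and imaginary parts.

The cone $\Xi_d$ of [1] uses monomials and the weights $1$ and $x(1-x)y(1-y)$. Factoring its positive matrices shows that $\Xi_d\subseteq\Sigma_d$ for $d\ge2$.

### C. The $L_2$-Gain Test

Let $X$ be the set of functions with $\partial_x^j\partial_y^ku\in L_2$ for $j,k\le2$ that satisfy (2). The map $\partial_x^2\partial_y^2:X\to L_2$ is a bijection with inverse $\mathcal T=\mathcal J_x^2\mathcal J_y^2$. Set

$$D=\partial_x+2\partial_y,\qquad H=-D^2-\nu\Delta-\lambda.$$

With $u=\mathcal Tv$, System (1) becomes the Partial Integral Equation (PIE)

$$\mathcal T\dot v=\mathcal Av+\mathcal Bw,\qquad z=\mathcal Cv,$$

where $\mathcal A=-H\mathcal T$, $\mathcal Bw=w$ and $\mathcal Cv=\langle1,\mathcal Tv\rangle$. The kernel of $\mathcal C$ is $(x^2-x)(y^2-y)/4$.

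We say that the test is *feasible over a cone $\Sigma$* if there exist $\gamma>0$ and $\mathcal P\in\Sigma$ with $-\mathcal Q(\gamma,\mathcal P)\in\Sigma$. Feasibility of the SDP in [1] with degrees $d_1,d_2$ implies feasibility over $\Sigma_d$ for $d=\max\{d_1,d_2,2\}$. All our statements concern exact feasibility.

## III. THE SYMBOL OF A CERTIFIED PI OPERATOR

This section contains the main technical result. Fix $\zeta\in\mathbb C$ with $|\zeta|=1$, and let

$$\Lambda=\{\xi\in\mathbb R\setminus\{0\}:e^{i\xi}=\zeta\},\qquad\sigma=\{0\}\cup\{1/\xi:\xi\in\Lambda\}.$$

A *mode family* is a family of functions

$$\phi_{\xi\eta}(x,y)=\sum_{k,l=\pm1}c_{kl}\,e^{i(k\xi x+l\eta y)},\qquad\xi,\eta\in\Lambda,$$

with fixed $c_{kl}\in\mathbb C^n$.

We will use two facts about polynomials in $(\alpha,\beta)$. First, a polynomial that vanishes for all $\xi,\eta\in\Lambda$ is zero. Second, a polynomial that is $O(\varrho^{N+1})$ as $\varrho\to0$ with $\xi,\eta\in\Lambda$ is $O(\varrho^{N+1})$ as $\varrho\to0$ in $\mathbb R^2$. Indeed, these points approach the origin from every direction, so the lowest-order homogeneous part cannot have degree $N$ or less.

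Fix $N\in\mathbb N$. For $\alpha\in\mathbb R$ and $m\in\mathbb Z$, define functionals on $C^\infty[0,1]$ by $I_0^\alpha(r)=\int_0^1r$ and, for $m\ne0$,

$$I_m^\alpha(r)=\zeta^mR(1)-R(0),\qquad R=\sum_{j=0}^N(-1)^j\Big(\frac{\alpha}{im}\Big)^{j+1}r^{(j)}.\tag{5}$$

These depend polynomially on $\alpha$ and satisfy $\overline{I_m^\alpha(r)}=I_{-m}^\alpha(\bar r)$. For $\xi\in\Lambda$, they arise from integrating $re^{im\xi x}$ by parts. The next lemma shows that they remain averages of true integrals for all large real $\xi$.

**Lemma 2.** *Suppose $\xi\in\Lambda$ or $|\xi|\ge2\pi(N+1)$. Then there is a random function $\chi_\xi$ on $[0,1]$ with $|\chi_\xi|=1$, equal to $e^{i\xi x}$ when $\xi\in\Lambda$, such that*

$$\mathbb E\int_0^1r(x)\chi_\xi(x)^m\,dx=I_m^\alpha(r)\tag{6}$$

*for all $m\in\mathbb Z$ and all polynomials $r$ of degree at most $N$. For smooth $r$, the two sides differ by at most $C_N|\alpha|^{N+1}\|r\|_{C^{2N+1}}$.*

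*Proof.* For $c\in[0,1]$, define

$$\chi_\xi(x)=\begin{cases}e^{i\xi x},&x<c,\\ \zeta e^{i\xi(x-1)},&x\ge c.\end{cases}$$

The case $m=0$ is immediate. For $m\neq0$, the function $R$ in (5) satisfies

$$R'+im\xi R=r+(-1)^N\Big(\frac{\alpha}{im}\Big)^{N+1}r^{(N+1)}.$$

Integrating $(R\chi_\xi^m)'$ over $[0,c]$ and $[c,1]$ therefore gives

$$\int_0^1r\chi_\xi^m\,dx=I_m^\alpha(r)+\big(1-\zeta^me^{-im\xi}\big)R(c)e^{im\xi c}+\varepsilon,\qquad|\varepsilon|\le|\alpha|^{N+1}\|r^{(N+1)}\|_\infty.$$

If $\xi\in\Lambda$, the middle term vanishes and we are done.

Otherwise, let $c$ be the sum of $N+1$ independent random variables, each uniform on $[0,2\pi|\alpha|]$. Then $0\le c\le2\pi(N+1)|\alpha|\le1$. The characteristic function of each summand vanishes at $m\xi$, so that of $c$ has a zero of order $N+1$ there. This is the Strang–Fix property of B-splines [8], and it means that

$$\mathbb E\big[c^je^{im\xi c}\big]=0,\qquad0\le j\le N.$$

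If $\deg r\le N$, then $\deg R\le N$ and $\varepsilon=0$, which proves (6). For smooth $r$, subtract from $R$ its Taylor polynomial of degree $N$ at $0$. The remainder at $c$ is at most $C_N|\alpha|^{N+1}\|r\|_{C^{2N+1}}$. ∎

**Theorem 3.** *Fix a mode family, and let $\mathcal S$ be an operator on $L_2^n[\Omega]$.*

*(a) If $\mathcal S\in\Sigma_d$, there is a unique real polynomial $\hat{\mathcal S}$ such that*

$$\langle\phi_{\xi\eta},\mathcal S\phi_{\xi\eta}\rangle=\hat{\mathcal S}(\alpha,\beta),\qquad\xi,\eta\in\Lambda.$$

*It is nonnegative whenever $|\alpha|,|\beta|\le1/(2\pi(5d+1))$, and also on a neighborhood of $\sigma^2$ in $\mathbb R^2$.*

*(b) If $\mathcal S\in\Sigma_{\rm sm}$, then for every $N$ there is a real polynomial $\hat{\mathcal S}_N$ such that, as $\varrho\to0$,*

$$\langle\phi_{\xi\eta},\mathcal S\phi_{\xi\eta}\rangle=\hat{\mathcal S}_N(\alpha,\beta)+O(\varrho^{N+1})\quad\text{for }\xi,\eta\in\Lambda,$$

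*and $\hat{\mathcal S}_N\ge-O(\varrho^{N+1})$ in $\mathbb R^2$.*

*Proof.* By linearity, we may assume $\mathcal S=\mathcal Z^*\mathrm M[g]\mathcal Z$ with $g\not\equiv0$.

(a) Evaluate each integral in $\mathcal Z\phi_{\xi\eta}$ by repeated integration by parts, using $e^{i\xi}=e^{i\eta}=\zeta$ at the endpoint $1$. This gives

$$\mathcal Z\phi_{\xi\eta}=\sum_{k,l\in\{-1,0,1\}}p_{kl}(x,y;\alpha,\beta)\,e^{i(k\xi x+l\eta y)},\qquad\xi,\eta\in\Lambda,\tag{7}$$

where the $p_{kl}$ are polynomials in all four arguments, of degree at most $2d$ in $x$ and in $y$. Take $N=5d$. For real $\alpha,\beta$, define

$$\hat{\mathcal S}(\alpha,\beta)=\sum_{k,l,k',l'}\big(I^\alpha_{k-k'}\otimes I^\beta_{l-l'}\big)\big(g\,p_{kl}\,\overline{p_{k'l'}}\big).\tag{8}$$

This is a real polynomial. Suppose $\xi$ and $\eta$ both satisfy the hypothesis of Lemma 2. Applying the lemma in each variable, with independent random functions, we obtain

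$$\hat{\mathcal S}(\alpha,\beta)=\mathbb E\int_\Omega g\,\Big|\sum_{k,l}p_{kl}\,\chi_\xi(x)^k\chi_\eta(y)^l\Big|^2dx\,dy\ \ge0.\tag{9}$$

For $\xi,\eta\in\Lambda$, the integral equals $\langle\phi_{\xi\eta},\mathcal S\phi_{\xi\eta}\rangle$ by (7). For $|\xi|,|\eta|\ge2\pi(5d+1)$, it gives the first nonnegativity claim, which extends to $\alpha\beta=0$ by continuity.

For the second claim, regard (8) as a Hermitian form in an arbitrary family $(p_{kl})$ of polynomials in $(x,y)$ of degree at most $2d$ in each variable. This form acts on a finite-dimensional space and depends continuously on $(\alpha,\beta)$. At a point of $\sigma^2$ it is given by (9), where for $\alpha=0$ we take $\chi_\xi$ to be a constant distributed uniformly on the unit circle, and likewise for $\beta=0$. Since $g>0$ almost everywhere and distinct exponentials are linearly independent over the polynomials, the form is positive definite at that point. It is therefore positive definite nearby.

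(b) Stop after $N+1$ integrations by parts in each variable. Then (7) holds with a uniform error $O(\varrho^{N+1})$, and the $p_{kl}$ are polynomials in $(\alpha,\beta)$ with coefficients in $C^\infty(\Omega)$. Define $\hat{\mathcal S}_N$ by (8). By the last statement of Lemma 2, the equality in (9) holds up to $O(\varrho^{N+1})$, and both claims follow. ∎

The following corollary shows that a certificate for the gain must also prove decay at frequencies which the BCs exclude.

**Corollary 4.** *Consider a PIE with scalar input and output, in which $\mathcal C$ has degree at most $2$. Suppose a mode family satisfies*

$$\mathcal T\phi_{\xi\eta}=\alpha^2\beta^2\phi_{\xi\eta},\qquad\mathcal A\phi_{\xi\eta}=\alpha^2\beta^2a(\xi,\eta)\phi_{\xi\eta},\qquad\mathcal C\phi_{\xi\eta}=\mu(\alpha,\beta),$$

*where $a$ is a real polynomial of degree at most $2$ in each variable and $\mu$ is a nonzero multiple of a monomial.*

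*(a) If the test is feasible over $\Sigma_d$ with $d\ge2$, then $a(\xi,\eta)<0$ for all real $\xi,\eta$ with $|\xi|,|\eta|\ge2\pi(5d+1)$.*

*(b) If $a\ge0$ on a line $\xi=\kappa\eta$ with $\kappa\ne0$, the test is infeasible over $\Sigma_{\rm sm}$.*

*Proof.* Suppose $\mathcal P$ and $-\mathcal Q$ lie in one of these cones. Composing each $\mathcal Z_i$ in a certificate for $-\mathcal Q$ with the map $v\mapsto(\mathcal Cv/\gamma,0,v)$ shows that

$$\mathcal S:=-\mathcal A^*\mathcal P\mathcal T-\mathcal T^*\mathcal P\mathcal A-\gamma^{-1}\mathcal C^*\mathcal C$$

lies in the same cone. The degree stays at most $d$, because the composition only adds a kernel of the form $Z(x,y)C(\theta,\vartheta)/\gamma$, where $C$ is the kernel of $\mathcal C$.

In case (a), evaluating on the modes gives the polynomial identity

$$\hat{\mathcal S}=-2\alpha^4\beta^4\,a\,\hat{\mathcal P}-\gamma^{-1}|\mu|^2.\tag{10}$$

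For the stated frequencies, we have $\hat{\mathcal S}\ge0$, $\hat{\mathcal P}\ge0$ and $\mu\neq0$. Hence $a<0$.

In case (b), identity (10) holds for $\hat{\mathcal S}_N$ and $\hat{\mathcal P}_N$ up to $O(\varrho^{N+1})$, first for $\xi,\eta\in\Lambda$ and hence in $\mathbb R^2$. On the line $\beta=\kappa\alpha$, Theorem 3(b) then gives $|\mu|^2=O(\varrho^{N+1})$. This is false for $N\ge2\deg\mu$. ∎

The corollary also holds for the storage functions $\langle\mathcal Tv,\mathcal Rv\rangle$ used in [4], where $\mathcal R$ replaces $\mathcal P\mathcal T$ in (3) and $\mathcal T^*\mathcal R$ is required to lie in the cone. In (10), replace $\alpha^4\beta^4\hat{\mathcal P}$ by the symbol of $\mathcal T^*\mathcal R$, and multiply both sides by $\alpha^2\beta^2$.

## IV. CHARACTERIZING CERTIFIABLE FOURIER MULTIPLIERS

Having derived a necessary condition, we now show that it is exact on the algebra generated by $\mathcal V_x$ and $\mathcal V_y$. This algebra contains the operators $\mathcal T$ and $\mathcal A$ of (1)–(2). Take $\zeta=-1$, so that

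$$\sigma=\{0\}\cup\{1/(\pi j):j\text{ odd}\}.$$

For $f\in\mathbb R[\alpha,\beta]$, the operator $f(\mathcal V):=f(\mathcal V_x,\mathcal V_y)$ is positive semidefinite if and only if $f\ge0$ on $\sigma^2$. We begin with the strictly positive case.

**Lemma 5.** *If $h\in\mathbb R[\alpha,\beta]$ is strictly positive on $\sigma^2$, then $h(\mathcal V)\in\Sigma_d^\circ$ for some $d$.*

*Proof.* A proof is given in Appendix I. ∎

To handle zeros, we use two published results.

- **Scheiderer's criterion** ([9, Cor. 3.17], as stated in [10, Thm. 2]). Let $K=\{h_1\ge0,\dots,h_s\ge0\}\subset\mathbb R^n$ be compact, and let a polynomial $f\ge0$ on $K$ have finitely many zeros in $K$. Then $f$ lies in the preordering generated by the $h_i$ if and only if it does so in the formal power series ring at each of these zeros. The preordering consists of sums of squares multiplied by products of the $h_i$.
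- **The Bochnak–Risler theorem** [11]. A nonnegative real analytic germ in two variables is a sum of squares of analytic germs.

**Theorem 6.** *For $f\in\mathbb R[\alpha,\beta]$, the following are equivalent.*

1. *$f(\mathcal V)\in\Sigma_d^\circ$ for some $d$.*
2. *$f(\mathcal V)\in\Sigma_d$ for some $d$.*
3. *$f\ge0$ on a neighborhood of $\sigma^2$ in $\mathbb R^2$.*

*Proof.* Clearly 1 implies 2. For the modes $e^{i(\xi x+\eta y)}$, the symbol of $f(\mathcal V)$ is $f$, so 2 implies 3 by Theorem 3.

Suppose $f\not\equiv0$ is nonnegative on an open set $U\supset\sigma^2$. Write $f=f_0^2f_1$ with $f_1$ square-free. By continuity, $f_1\ge0$ on $U$. Each zero of $f_1$ in $U$ is a local minimum, hence a singular point of the reduced curve $f_1=0$. There are only finitely many such points.

Let $h_1=1-\alpha^2-\beta^2$, which is positive on $\sigma^2$. By the Weierstrass theorem, there is a polynomial $h_2$ that is positive on $\sigma^2$ and negative on $\{h_1\ge0\}\setminus U$. Then $K=\{h_1\ge0,\,h_2\ge0\}$ is a compact subset of $U$.

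At each zero in $K$, the germ of $f_1$ is a sum of squares by the Bochnak–Risler theorem. Scheiderer's criterion, followed by multiplication by $f_0^2$, gives

$$f=\sum_jq_jp_j^2,\qquad q_j\in\{1,h_1,h_2,h_1h_2\},\quad p_j\in\mathbb R[\alpha,\beta].$$

Thus $f(\mathcal V)=\sum_jp_j(\mathcal V)^*q_j(\mathcal V)p_j(\mathcal V)$, and Lemma 5 applies to each $q_j$. ∎

For example, with $u=\mathcal Tv$, the form $\|Du\|^2-\|u\|^2$ corresponds to

$$f=\alpha^2\beta^2\big[(2\alpha+\beta)^2-\alpha^2\beta^2\big].$$

This operator satisfies $f(\mathcal V)\ge(\pi^2-1)\mathcal T^*\mathcal T$. Nevertheless, it has no polynomial certificate, since $f<0$ on the line $\beta=-2\alpha$ away from the origin.

The effect needs two variables. A univariate polynomial that is positive on $\sigma\setminus\{0\}$ is nonnegative near $\sigma$, because $\sigma$ accumulates at $0$ from both sides.

## V. CONSTRUCTING CERTIFICATES OF LOW DEGREE

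Theorem 6 gives no degree bound, so we now give a direct construction for $\nu>0$. All functions $u=\mathcal Tv$ in this section are real. For quadratic forms in $v$, we write $\mathsf a\preceq\mathsf b$ if $\mathsf b-\mathsf a$ is the form of an operator in $\Sigma_d^\circ$ with $d\le C_0m$. Here $m$ is the integer below and $C_0$ is an absolute constant.

**Lemma 7.** *Let $m\ge1$, and let $\Pi$ be the orthogonal projection onto polynomials of degree less than $m$ in each variable. Then*

$$\|(I-\Pi)u\|^2\preceq36\,m^{-2}\|\nabla u\|^2.$$

*Proof.* A proof is given in Appendix II. ∎

**Proposition 8.** *For every $\lambda'\in(0,\pi^2)$ there is a constant $C$ such that, for all $\nu\in(0,1]$, the form*

$$\|Du\|^2+\nu\|\nabla u\|^2-\lambda'\|u\|^2$$

*is that of an operator in $\Sigma_d^\circ$ with $d\le C\nu^{-1/2}$.*

*Proof.* Write $\mathbf Du=(Du,\sqrt\nu\,u_x,\sqrt\nu\,u_y)$. Let $m=\lceil L\nu^{-1/2}\rceil$, with $L\ge1$ to be chosen. Lemma 7 gives

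$$\|(I-\Pi)u\|^2\preceq36L^{-2}\|\mathbf Du\|^2.\tag{11}$$

To bound $\Pi u$, we write each polynomial as the divergence of a small polynomial flux, in the spirit of Prager and Synge [12].

For odd $j$ with $|j|\le m$, let $\tilde e_j$ be $\mathcal J$ applied to the Taylor polynomial of $e_j'$ at $0$ of degree $20m-1$. Then $\tilde e_j(0)+\tilde e_j(1)=0$. Moreover, $\tilde e_j-e_j$ and its derivative are bounded by

$$\pi m\,\frac{(\pi m)^{20m}}{(20m)!}\le\pi m\,2^{-20m}.$$

Let $f\in\operatorname{ran}\Pi$. Denote by $f_{jk}$ its coefficients in the basis $e_j(x)e_k(y)$, and by $f_k(x)$ its coefficients in the basis $e_k(y)$. Define

$$\rho_0=\sum_{|j|,|k|\le m}\frac{f_{jk}\,\tilde e_j(x)\tilde e_k(y)}{i\pi(j+2k)},\qquad\rho_2=\mathcal J_y\Big(f-\sum_{|k|\le m}f_k(x)\tilde e_k(y)\Big),$$

$$\rho_1=\mathcal J_x\big(f-D\rho_0-\partial_y\rho_2\big).$$

These are polynomials of degree at most $20m+1$ in each variable. They are real when $f$ is, and

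$$f=D\rho_0+\partial_x\rho_1+\partial_y\rho_2.$$

The boundary values of $\rho_0$ are antiperiodic in both variables, those of $\rho_1$ in $x$, and those of $\rho_2$ in $y$. Integration by parts therefore leaves no boundary terms:

$$\langle f,u\rangle=-\langle\mathcal Ff,\mathbf Du\rangle,\qquad\mathcal Ff:=(\rho_0,\ \nu^{-1/2}\rho_1,\ \nu^{-1/2}\rho_2).$$

Extending $\mathcal F$ by zero on $\ker\Pi$, we obtain $\Pi u=-\mathcal F^*\mathbf Du$.

To estimate $\|\mathcal F\|$, first replace each $\tilde e_j$ by $e_j$. Then $\|\rho_0\|\le\|f\|/\pi$, since $|j+2k|\ge1$. Furthermore, $\rho_2$ is then $\mathcal J_y$ applied to the part of $f$ with $|k|>m$, and $\rho_1$ is $\mathcal J_x$ applied to the part with $|j|>m$ and $|k|\le m$. Both have norm at most $\|f\|/(\pi m)$.

Restoring the $\tilde e_j$ changes each $\rho_i$ by at most $\epsilon_m\|f\|$, where $\epsilon_m=O(m^42^{-20m})$. Since $\nu^{-1}\le m^2/L^2$ and $m\ge L$, there is an absolute constant $C_1$ such that

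$$\|\mathcal F\|^2\le\Big(\frac1\pi+\epsilon_m\Big)^2+\frac{2m^2}{L^2}\Big(\frac1{\pi m}+\epsilon_m\Big)^2\le\frac1{\pi^2}+\frac{C_1}{L^2}=:\kappa^2.$$

The range of $\mathcal F\mathcal F^*$ consists of polynomial vector fields of degree $O(m)$. Hence $\mathcal G=(\kappa^2I-\mathcal F\mathcal F^*)^{1/2}$ equals $\kappa I$ plus an integral operator with polynomial kernel of degree $O(m)$. Therefore

$$\kappa^2\|\mathbf Du\|^2-\|\Pi u\|^2=\|\mathcal G\mathbf Du\|^2\succeq0.$$

Adding (11) gives $\|u\|^2\preceq\big(\pi^{-2}+(C_1+36)L^{-2}\big)\|\mathbf Du\|^2$. It remains to choose $L$ so that this factor is at most $1/\lambda'$. ∎

## VI. LIMITS OF THE SDP FOR $L_2$-GAIN ANALYSIS

We can now compare the LPI with the SDP for System (1).

**Theorem 9.** *Consider (1)–(2) with $0\le\nu\le1$ and $0\le\lambda<\pi^2$.*

*(i) The system is exponentially stable, its $L_2$-gain is $\gamma_*=\langle1,H^{-1}1\rangle\le1/(\pi^2-\lambda)$, and $\mathcal Q(\gamma_*,I)\le0$.*

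*(ii) If $\nu=0$, the test is infeasible over $\Sigma_{\rm sm}$. In particular, the SDP of [1] is infeasible for all $\gamma$ and all degrees.*

*(iii) If the test is feasible over $\Sigma_d$ with $d\ge2$, then*

$$20\pi^2\,\nu\,(5d+1)^2>\lambda.$$

*(iv) For every $\tau>0$ there is a constant $C$, depending only on $\lambda$ and $\tau$, such that $-\mathcal Q(\gamma_*+\tau,I)\in\Sigma_d^\circ$ whenever $\nu>0$ and $d\ge C\nu^{-1/2}$.*

*Proof.* Take $\zeta=-1$ and $\phi_{\xi\eta}=e^{i(\xi x+\eta y)}$. The hypotheses of Corollary 4 hold with

$$a(\xi,\eta)=\lambda-(\xi+2\eta)^2-\nu(\xi^2+\eta^2),\qquad\mu=-4\alpha^3\beta^3.\tag{12}$$

(i) The modes form an orthonormal basis in which $H$ is diagonal, with eigenvalues $-a\ge\pi^2-\lambda$. The closure of $H$ is thus self-adjoint, and the semigroup is exponentially stable. The transfer function on the imaginary axis is

$$\sum_{\xi,\eta\in\Lambda}\frac{|\langle\phi_{\xi\eta},1\rangle|^2}{i\omega-a(\xi,\eta)}.$$

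Its modulus is largest at $\omega=0$, where it equals $\gamma_*$.

At $(w_1,w_2,v)$, with $u=\mathcal Tv$, the form of $-\mathcal Q(\gamma,I)$ equals $\mathsf q(w_1,u)+\mathsf q(w_2,u)$, where

$$\mathsf q(w,u)=\gamma w^2-2w\langle1,u\rangle+\langle u,Hu\rangle.\tag{13}$$

By the Cauchy–Schwarz inequality, $\langle1,u\rangle^2\le\gamma_*\langle u,Hu\rangle$. Hence $\mathsf q\ge0$ for $\gamma=\gamma_*$.

(ii) For $\nu=0$ we have $a=\lambda\ge0$ on the line $\xi=-2\eta$, so Corollary 4(b) applies.

(iii) Apply Corollary 4(a) with $\eta=2\pi(5d+1)$ and $\xi=-2\eta$, where $a=\lambda-5\nu\eta^2$.

(iv) Let $\delta=(\pi^2-\lambda)/2$. We first choose a real polynomial $v_0$, of degree bounded independently of $\nu$, such that $u_0=\mathcal Tv_0$ and $r=1-Hu_0$ satisfy $\|r\|^2\le\delta\tau$. To do so, approximate $1$ by a finite Fourier sum $b$. The solution of $H\mathcal Tv=b$ lies in a fixed finite-dimensional space of trigonometric polynomials, with norm bounded uniformly in $\nu$. Since $\|H\mathcal T\|$ is also uniformly bounded, a polynomial approximation of fixed degree suffices.

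Set $\tilde u=u-wu_0=\mathcal T(v-wv_0)$ and $\gamma=\gamma_*+\tau$. Expanding (13) gives

$$\mathsf q(w,u)=\langle\tilde u,(H-\delta)\tilde u\rangle+\delta\Big\|\tilde u-\frac{wr}{\delta}\Big\|^2+w^2\Big(\gamma-2\langle1,u_0\rangle+\langle u_0,Hu_0\rangle-\frac{\|r\|^2}{\delta}\Big).$$

The first term has a certificate of degree $O(\nu^{-1/2})$ by Proposition 8 with $\lambda'=\lambda+\delta$. The second is a square of bounded degree. The coefficient of $w^2$ is nonnegative, since $2\langle1,u_0\rangle-\langle u_0,Hu_0\rangle\le\gamma_*$. ∎

For fixed $0<\lambda<\pi^2$, the least feasible degree over $\Sigma_d$ or $\Sigma_d^\circ$ is therefore $\Theta(\nu^{-1/2})$ as $\nu\to0$. In this limit the gain stays bounded, the decay rate stays bounded away from zero, and $\mathcal P=I$ remains optimal. A full monomial parameterization has at least order $d^4$ decision variables, and thus requires at least order $\nu^{-2}$ of them.

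## VII. EXAMPLES

### A. Pure Directional Diffusion

Let $\nu=\lambda=0$. Partial fractions give $\sum_{j\text{ odd}}j^{-2}(j+2k)^{-2}=\pi^2/(8k^2)$ for every nonzero integer $k$. Hence

$$\gamma_*=\frac{16}{\pi^6}\sum_{j,k\text{ odd}}\frac1{j^2k^2(j+2k)^2}=\frac{16}{\pi^6}\cdot\frac{\pi^2}{8}\cdot\frac{\pi^4}{48}=\frac1{24}.$$

By Theorem 9, the LPI attains this value, while no smooth certificate proves any finite bound.

The smoothness assumption cannot be dropped. Let $\mathrm{sq}$ be the antiperiodic extension of the constant $1$ on $[0,1)$, and set

$$\rho(x,y)=\frac12\int_0^1\mathrm{sq}(x-\theta)\,\mathrm{sq}(y-2\theta)\,d\theta.$$

This function is antiperiodic, continuous and piecewise linear, and it satisfies $D\rho=1$ on $\Omega$. Consequently $\|\rho\|^2=1/24$, and for $\gamma=1/24$ we have

$$\mathsf q(w,u)=\|Du+w\rho\|^2.$$

Thus one basis function with kinks along the characteristics through the corners yields an exact certificate.

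### B. Dirichlet and Neumann Boundary Conditions

The lower bounds do not depend on coupling opposite edges. Consider

$$
\begin{aligned}
\dot u_1&=(\partial_x^2+4\partial_y^2+\nu\Delta+\lambda)u_1+4\partial_x\partial_yu_2+w,\\
\dot u_2&=(\partial_x^2+4\partial_y^2+\nu\Delta+\lambda)u_2+4\partial_x\partial_yu_1,\qquad z=\int_\Omega u_1.
\end{aligned}
$$

Impose on $u_1$ Dirichlet conditions at $x=0$ and $y=0$, and Neumann conditions at $x=1$ and $y=1$. Impose the opposite conditions on $u_2$.

The functions $(\sin\xi x\sin\eta y,\ \mp\cos\xi x\cos\eta y)$, with $\xi,\eta$ positive odd multiples of $\pi/2$, form an orthogonal eigenbasis. The eigenvalues are

$$\lambda-(\xi\pm2\eta)^2-\nu(\xi^2+\eta^2)\le\lambda-\pi^2/4.$$

Take $\zeta=i$ and the upper sign. The hypotheses of Corollary 4 then hold with $a$ as in (12) and $\mu=\alpha^3\beta^3$. The kernel of $\mathcal C$ is $(x^2/2-x)(y^2/2-y)$ in the first component.

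For $0\le\lambda<\pi^2/4$, parts (i)–(iii) of Theorem 9 therefore hold for this system with the same proofs, the bound in (i) becoming $1/(\pi^2/4-\lambda)$.

## VIII. CONCLUSION

It was shown that parameterizing positive 2D PI operators by positive matrices can turn an exact $L_2$-gain LPI into an SDP that is infeasible at every degree, even for a scalar PDE with constant coefficients. The cause is that a certificate of degree $d$ cannot use the discreteness of frequencies beyond order $d$. For a uniformly parabolic version of the example, this gives a degree lower bound that is attained up to a constant with the weights $x(1-x)$ and $y(1-y)$. For scalar polynomial Fourier multipliers under antiperiodic BCs, the certifiable operators were determined exactly. Any parameterization of the form (4) that covers the degenerate examples must use non-smooth basis functions or weights.

## APPENDIX I: STRICTLY POSITIVE FOURIER MULTIPLIERS

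We use the following form of the Archimedean Positivstellensatz [13, Sec. 3, Thm. 1]. Let $\mathfrak A$ be a unital complex $*$-algebra. Let $\mathfrak A_+$ be a convex cone of self-adjoint elements that contains $1$ and is invariant under all maps $S\mapsto Z^*SZ$. Suppose $\mathfrak A$ is generated by elements $Z$ with $c-Z^*Z\in\mathfrak A_+$ for some $c>0$. Call a $*$-representation by bounded operators *positive* if it maps $\mathfrak A_+$ to positive semidefinite operators. If $S=S^*$ is positive semidefinite in every positive representation, then $S+\epsilon\in\mathfrak A_+$ for all $\epsilon>0$.

*Proof of Lemma 5.* Let $\mathfrak A$ be the unital $*$-algebra generated by $\mathrm M[x]$, $\mathrm M[y]$, $\mathcal W_x$ and $\mathcal W_y$. It consists of polynomial PI operators and contains $\mathcal E=\mathcal W+\mathcal W^*$ in each variable. Let $\mathfrak A_+$ be the set of sums (4) with $\mathcal Z_i\in\mathfrak A$ and weights $1$, $x(1-x)$, $y(1-y)$. The condition on the generators follows from

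$$1-x^2=(1-x)^2+2x(1-x),$$

$$4\|v\|^2-\|\mathcal W_xv\|^2=\|2(1-x)v-\mathcal W_xv\|^2+4\int_\Omega\big(x^2+2x(1-x)\big)|v|^2,$$

and the same identities in $y$.

Fix a positive representation, and let $M,W,E,J$ be the images of $\mathrm M[x],\mathcal W_x,\mathcal E_x,\mathcal J_x$. Then $\|M\|\le1$, and these operators inherit the relations

$$MW^n-W^nM=nW^{n+1},\qquad EW^nE=\frac{E}{(n+1)!}.$$

The first gives $\|W^{n+1}\|\le(2/n)\|W^n\|$, so $W$ is quasinilpotent, as in the Kleinecke–Shirokov theorem [14]. Thus $G=(I-sW)^{-1}=\sum_ns^nW^n$ exists for all $s\in\mathbb C$. The second relation gives $sEGE=(e^s-1)E$.

Direct multiplication now shows that, whenever $e^s\ne-1$, the operator $I-sJ=G^{-1}+\frac s2E$ has inverse

$$G-\frac{s}{1+e^s}\,GEG.$$

Taking $s=i\xi$, we find that the self-adjoint operator $iJ$ has spectrum in $\sigma$. The same holds for the image of $\mathcal V_y$, which commutes with $iJ$.

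By the spectral theorem, $h(\mathcal V)-\epsilon$ is positive semidefinite in every positive representation, where $\epsilon=\min_{\sigma^2}h>0$. Hence $h(\mathcal V)\in\mathfrak A_+$. ∎

## APPENDIX II: A CERTIFICATE FOR POLYNOMIAL APPROXIMATION

Lemma 7 is a Jackson-type inequality. We obtain its certificate by writing the classical log-convexity and Hardy inequalities as sums of squares.

*Proof of Lemma 7.* Let $\Pi_x$ and $\Pi_y$ be the projections onto degree less than $m$ in one variable, so that $\Pi=\Pi_x\Pi_y$. Since

$$\|(I-\Pi_x)u\|^2+\|(I-\Pi_y)u\|^2-\|(I-\Pi)u\|^2=\|(I-\Pi_x)(I-\Pi_y)u\|^2,$$

it suffices by symmetry to prove $\kappa^2\|(I-\Pi_x)u\|^2\preceq\|u_x\|^2$ for $\kappa=m/6$.

Define

$$\psi_i=\mathcal W_x^{m-i}(I-\Pi_x)u\quad(0\le i\le m),\qquad\psi_{m+1}=u_x,\qquad n_i=\|\psi_i\|^2.$$

The kernel of $\mathcal W^k$ is $(x-\theta)^{k-1}/(k-1)!$. Hence each $\psi_i$ is the image of $v$ under a PI operator of degree $O(m)$. For $i<m$, the function $\psi_i$ vanishes at $x=0$. It also vanishes at $x=1$, because $(I-\Pi_x)u$ is orthogonal to polynomials in $x$ of degree less than $m$. Integration by parts, together with $\langle\psi_m,u\rangle=n_m$, gives

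$$\langle\psi_{i-1},\psi_{i+1}\rangle=-n_i,\qquad1\le i\le m.$$

Set $b_i=n_{i+1}-\kappa^2n_i$, so that our goal is $b_m\succeq0$. We have

$$b_i-\kappa^2b_{i-1}=\|\psi_{i+1}+\kappa^2\psi_{i-1}\|^2,\qquad1\le i\le m,$$

and therefore $b_m\succeq\kappa^{2(m-i)}b_i$. Summing over $0\le i<m$, the right-hand side telescopes:

$$m\,b_m\succeq\kappa^2\big(n_m-\kappa^{2m}n_0\big).\tag{14}$$

Next, let $h_k=\|(1-x)^k\psi_k\|^2$. For $1\le k\le m$, integration by parts gives

$$h_k-(k-\tfrac12)^2h_{k-1}=\big\|(1-x)^k\psi_k-(k-\tfrac12)(1-x)^{k-1}\psi_{k-1}\big\|^2.$$

Moreover $n_m\succeq h_m$, because

$$1-(1-x)^{2m}=\big(x^2+2x(1-x)\big)\sum_{k=0}^{m-1}(1-x)^{2k}.$$

Since $h_0=n_0$ and

$$\prod_{k=1}^m(k-\tfrac12)\ge\frac{m!}{2^m}\ge\Big(\frac m{2e}\Big)^m\ge\kappa^m,$$

we conclude that $n_m\succeq\kappa^{2m}n_0$. By (14), $b_m\succeq0$. ∎
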